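\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\def\eps{\epsilon}

\title{Algorithms and Complexity of Dispersion Cuts:\\ A Trichotomy for Even Convex Piecewise Polynomial Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of splitting a weighted graph, whose nodes carry scalar values, into two clusters so as to minimize the cut plus the dispersion of the values within each cluster. Hochbaum solved it in polynomial time when dispersion is measured by the range. Here the dispersion of a cluster $S$ is $\min_c\sum_{v\in S}\rho(c-\alpha_v)$. We classify the problem, on arbitrary graphs with input in binary, for every fixed loss $\rho$ that is even, convex and piecewise polynomial over the rationals. If the nonzero values of $\rho''$ do not lie between two positive constants, the problem is NP-hard. If they do, and $\rho$ is differentiable or piecewise linear, it is solvable in polynomial time. For every remaining loss it is solvable in quasi-polynomial time, and under the Exponential Time Hypothesis it is neither polynomial nor NP-hard. Thus $|x|$, $x^2$ and Huber's loss give polynomial problems, $|x|^3$ gives an NP-hard problem, and $|x|+x^2$ gives a problem of the intermediate kind.
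\end{abstract}

\section{Introduction}

A clustering is usually asked to meet two demands. Objects in different clusters should be only weakly related, and objects in the same cluster should have values close to one another. The first demand is expressed by a cut in a similarity graph, and the second by a measure of dispersion. Hochbaum \cite{Hoc} proposed the range as that measure. She showed that the resulting {\sf min range cut} problem is polynomial, unlike criteria such as the normalized cut. We ask what else can take the place of the range.

The usual measures of dispersion are defined by a loss $\rho$. One chooses a center $c$ for the cluster, charges $\rho(c-\alpha_v)$ for each member $v$, and takes the best center. The loss $|x|$ gives the absolute deviation from the median, and $x^2$ gives the sum of squared deviations from the mean. Huber's loss \cite{Huber} is a robust compromise between the two. A loss such as $(|x|-1)_+^2$ is a soft limit on the range, since it gives dispersion zero exactly when the range is at most $2$. The range itself is, up to a factor $2$, the limit of the $p$th root of the dispersion for $|x|^p$. In image segmentation, dispersion plus cut is the two-phase piecewise constant model \cite{MS,CV} with data term $\rho$.

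If the two centers are known, the problem is a minimum cut. The range is tractable because it is determined by input values, which can be enumerated. The center of a general loss has exponentially many possible positions. We show that the difficulty of finding it is decided by the second derivative of the loss and by whether the first derivative jumps. Three levels of complexity occur. The middle level consists of natural problems that, under the Exponential Time Hypothesis, are neither polynomial nor NP-hard. The classification is Theorem~\ref{thm:main}, and examples are in Table~\ref{tb:res}.

\subsection{Notations and preliminaries}

The input is an undirected graph $G=(V,E)$ on $n\ge2$ nodes, with rational weights $w_{uv}\ge0$ and rational node values $\alpha_v$, which need not be distinct. Its length in binary is $L$. We write $\bar S=V\setminus S$, and $C(S,\bar S)$ for the total weight of the edges between $S$ and $\bar S$. An \emph{$s,t$-set} is a set of nodes that contains $s$ and not $t$.

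A \emph{loss} is an even convex function $\rho:\mathbb R\to\mathbb R$ with finitely many rational \emph{breakpoints}, such that on each of the resulting intervals, or \emph{pieces}, $\rho$ is a polynomial with rational coefficients. The loss is fixed, and constants in $O(\cdot)$ may depend on it. A \emph{kink} is a point where $\rho$ is not differentiable. The loss is \emph{pinched} if there are rational constants $0<\kappa\le K$ such that, away from the breakpoints,
\[
\rho''(x)\in\{0\}\cup[\kappa,K].
\]
On each piece of a pinched loss, either $\rho$ is affine or $\kappa\le\rho''\le K$ throughout.

Let $g_v(c)=\rho(c-\alpha_v)$ and $g_S=\sum_{v\in S}g_v$. The \emph{dispersion} of a nonempty set $S$ is $D(S)=\min_c g_S(c)$. Since $\rho(x)$ is nondecreasing in $|x|$, the minimum is attained between the smallest and largest values in $S$. For a pair of centers $c=(c_1,c_2)$ put
\[
F(S,c)=g_S(c_1)+g_{\bar S}(c_2)+C(S,\bar S),\qquad
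\Phi_{st}(c)=\min\{F(S,c): S\text{ is an $s,t$-set}\}.
\]
The function $F(\cdot,c)$ is submodular. One minimum $s,t$-cut computation gives $\Phi_{st}(c)$ and a set attaining it \cite{PR,GPS}.

ETH denotes the Exponential Time Hypothesis. We use its consequence that the independence number of a graph on $\nu$ nodes cannot be computed in time $2^{o(\nu)}$ \cite{IPZ}.

\subsection{Dispersion cut problems and related clustering problems}

The {\sf min dispersion cut} problem for the loss $\rho$ is to find a set attaining
\[
Z^*=\min_{\emptyset\subset S\subset V} Z(S),\qquad Z(S)=D(S)+D(\bar S)+C(S,\bar S).
\]

\begin{thm}\label{thm:main}
Let $\rho$ be a fixed even, convex, piecewise polynomial function with rational coefficients and breakpoints.
\begin{enumerate}
\item[(i)] If $\rho$ is piecewise linear, or is pinched and has no kink, then {\sf min dispersion cut} is solvable in time $L^{O(1)}$.
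\item[(ii)] If $\rho$ is pinched, has a kink, and is not piecewise linear, then {\sf min dispersion cut} is solvable in time $L^{O(\log n)}$. Under ETH it is not solvable in time $L^{o(\log L/\log\log L)}$.
\item[(iii)] If $\rho$ is not pinched, then {\sf min dispersion cut} is NP-hard.
\end{enumerate}
\end{thm}

Under ETH the problems in (ii) are not NP-hard, since otherwise all of NP would be solvable in quasi-polynomial time. The lower bounds use general graphs and values of high precision. They do not apply to a pixel grid with a bounded number of gray levels. We make no attempt to reduce the degree of the polynomial in (i).

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|l|}\hline
{\bf Dispersion} & {\bf Loss} & {\bf Bipartition}\\ \hline\hline
range & --- & polynomial \cite{Hoc}\\ \hline
absolute deviation & $|x|$ & polynomial\\
squared deviation & $x^2$ & polynomial\\
Huber & $x^2$ if $|x|\le1$, else $2|x|-1$ & polynomial\\
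quadratic soft range & $(|x|-1)_+^2$ & polynomial\\ \hline
absolute plus squared & $|x|+x^2$ & intermediate\\
reverse Huber & $|x|$ if $|x|\le1$, else $(x^2+1)/2$ & intermediate\\
truncated quadratic$^*$ & $\min\{x^2,1\}$ & intermediate\\ \hline
cubic soft range & $(|x|-1)_+^3$ & NP-hard\\
other powers$^*$ & $|x|^p$, rational $p>1$, $p\ne2$ & NP-hard\\ \hline
\end{tabular}
\caption{Complexity of dispersion plus cut. ``Intermediate'' means that both bounds of Theorem~\ref{thm:main}(ii) hold, the lower one under ETH. $^*$The truncated quadratic and the non-integer powers are outside Theorem~\ref{thm:main}; see Proposition~\ref{prop:trunc} and Corollary~\ref{cor:p}.}
\label{tb:res}
\end{table}

Most earlier work concerns $\rho(x)=x^2$, the model of Chan and Vese \cite{CV}. For fixed centers its continuous version has an exact convex relaxation \cite{CEN}. Brown, Chan and Bresson \cite{BCB} relax the choice of centers as well, without a guarantee of exactness. Cai et al.\ \cite{Cai} obtain partial minimizers by thresholding. Darbon \cite{Darbon} searches over discrete gray levels with nested minimum cuts, and also studies the loss $|x|$. Lempitsky, Blake and Rother \cite{LBR}, and Strandmark, Kahl and Overgaard \cite{SKO}, use branch and bound on the centers. As far as we know, the worst-case bounds for these searches grow polynomially with the number of gray levels or the inverse accuracy, and so can be exponential in $L$.

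Our algorithm is also a branch and bound on the centers. It starts from an enumeration of pairs of intervals, as in \cite{Hoc}, and this enumeration alone settles the piecewise linear losses. The new element is the analysis, which uses submodularity to count the nearly optimal centers at every scale.

On the negative side, Vicente, Kolmogorov and Rother \cite{VKR} proved NP-hardness when each cluster is described by a histogram, which has many parameters. Here each cluster has just one. Our constructions are in the spirit of Carstensen's parametric cut and path instances with many breakpoints \cite{Car,CarT}, and of the hardness of quadratic programming with one negative eigenvalue \cite{PV}. They do not use those results.

\medskip\noindent
{\bf Paper overview:} Section~\ref{sec:pinched} gives the algorithm and its quasi-polynomial bound. Section~\ref{sec:smooth} shows that the same algorithm is polynomial when there is no kink. Section~\ref{sec:mass} builds hard instances of an auxiliary problem, and Section~\ref{sec:hard} derives the lower bounds from them. Section~\ref{sec:k} treats three or more clusters, and Section~\ref{sec:conc} concludes.

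\section{Min dispersion cut with a pinched loss}\label{sec:pinched}

Throughout this section $\rho$ is pinched.

\subsection{The algorithm}

A \emph{knot} is a number $\alpha_v+x$, where $v\in V$ and $x$ is $0$ or a breakpoint. There are $O(n)$ knots. A \emph{knot interval} is the closed interval between two consecutive knots. On a knot interval $I$ each $g_v$ is a polynomial. Either it is affine, or $\kappa\le g_v''\le K$ on $I$; in the second case we call $v$ \emph{curved} on $I$.

\begin{lem}\label{lem:normal}
(a) Every nonempty set $S$ has an optimal center that is a knot or lies inside a knot interval on which some node of $S$ is curved.

(b) There is a polynomial $q$, depending only on $\rho$, such that $Z(S)>Z^*$ implies $Z(S)\ge Z^*+2^{-q(L)}$.
\end{lem}

\begin{proof}
Some optimal center lies between the extreme knots. Suppose it is inside a knot interval on which no node of $S$ is curved. Then $g_S$ is affine there and has an interior minimum, so it is constant, and the endpoints are optimal too. This proves (a).

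By (a), $D(S)=P(c)$, where $P$ is a rational polynomial of bounded degree with coefficients of length $L^{O(1)}$, and $c$ is a knot or a root of the nonzero polynomial $P'$. Hence $Z(S)-Z^*$ is an algebraic number of degree $d=O(1)$ and logarithmic height $h=L^{O(1)}$. By Liouville's inequality \cite{BG}, it is zero or has absolute value at least $e^{-dh}$.
\end{proof}

Let $\Delta$ be the larger of $1$ and the distance between the extreme knots, and let $\delta_i=\Delta/2^i$. A \emph{cell} of level $i$ for a node $v$ is one of the following:
\begin{itemize}
\item a single knot;
\item an interval obtained from a knot interval on which $v$ is curved, by halving it until the parts have length at most $\delta_i$.
\end{itemize}
If a knot interval is halved at all, its parts are longer than $\delta_i/2$. A \emph{box} consists of two distinct \emph{seeds} $s,t$ and a product $J_1\times J_2$ of a cell for $s$ and a cell for $t$. It has at most four corners, and it splits into at most four boxes of the next level.

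\begin{algorithm}[htb]
\caption{Min Dispersion Cut Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf INPUT:} The graph $G$, the weights $w$ and the values $\alpha$.
\STATE {\bf OUTPUT:} An optimal set $\hat S$.
\STATE Let $\mathcal B$ be the list of all boxes of level $0$.
\STATE Let $i_{\max}$ be the least $i$ with $Kn\delta_i^2<2^{-q(L)}$.
\FOR{$i=0,\ldots,i_{\max}$}
\STATE Compute $\Phi_{st}(c)$ at every corner $c$ of every box in $\mathcal B$.
\STATE Let $\hat Z$ be the least value computed so far, and $\hat S$ a set that attained it.
\STATE Keep the boxes having a corner with $\Phi_{st}(c)\le\hat Z+Kn\delta_i^2/2$.
\STATE Let $\mathcal B$ consist of the boxes of level $i+1$ into which the kept boxes split.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Call a corner $c$ of a level $i$ box with seeds $s,t$ \emph{good} if $\Phi_{st}(c)\le Z^*+Kn\delta_i^2$.

\begin{lem}\label{lem:correct}
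Algorithm~\ref{alg} returns an optimal set, and every box that it keeps has a good corner.
\end{lem}

\begin{proof}
Let $S^*$ be optimal. By Lemma~\ref{lem:normal}(a), some box of level $0$ has seeds $s\in S^*$, $t\notin S^*$ and contains a point $c^*$ with $F(S^*,c^*)=Z^*$. Suppose such a box is in the list at level $i$.

On an interval of length at most $\delta_i$, a function with second derivative at most $M$ lies at most $M\delta_i^2/8$ below its chord. Apply this to $g_{S^*}$ on $J_1$ and to $g_{\bar S^*}$ on $J_2$. Some corner $c$ then has $F(S^*,c)\le Z^*+Kn\delta_i^2/8$. Since $\hat Z\ge Z^*$, the box is kept, and one of its parts contains $c^*$.

By induction, $\hat Z\le Z^*+Kn\delta_i^2/8$ at every level. So every kept box has a good corner. At the end $Z(\hat S)\le\hat Z<Z^*+2^{-q(L)}$, and $\hat S$ is optimal by Lemma~\ref{lem:normal}(b).
\end{proof}

There are $L^{O(1)}$ levels and $O(n^4)$ initial boxes, and all numbers are rational of length $L^{O(1)}$. For given seeds, a point is a corner of at most nine boxes of one level. The running time is therefore $L^{O(1)}$ times the largest number of good corners at a level.

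\subsection{The number of good corners}\label{sec:count}

Fix a level and write $\delta=\delta_i$. Fix the seeds $s,t$. For each coordinate $j\in\{1,2\}$, fix either a knot that $c_j$ must equal, or a knot interval $I_j$ whose interior must contain $c_j$. In the second case $j$ is \emph{free}, and the corresponding seed is curved on $I_j$. There are $O(n^4)$ such choices. It suffices to bound the set $X_0$ of good corners that agree with one of them.

For each $c\in X_0$ choose an $s,t$-set $S_c$ attaining $\Phi_{st}(c)$. The \emph{excess} of an $s,t$-set $S$ at $c$ is $e(S,c)=F(S,c)-Z^*$. It is nonnegative and submodular in $S$, so
\begin{equation}\label{eq:subadd}
\max\{e(S\cup T,c),\ e(S\cap T,c)\}\le e(S,c)+e(T,c).
\end{equation}
Diameters of subsets of $X_0$ are taken in the maximum norm.

\begin{lem}\label{lem:excess}
Let $X\subseteq X_0$ have diameter $R\ge\delta$. Then $e(S_c,c')=O(nR^2)$ for every $c\in X$ and every $c'$ in the bounding rectangle of $X$.
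\end{lem}

\begin{proof}
A free coordinate $c_j$ can be moved by $\delta/2$ in either direction without leaving $I_j$. The excess of $S_c$ starts at no more than $Kn\delta^2$, stays nonnegative, and has second derivative at most $Kn$. Hence its partial derivative in $c_j$ at $c$ is $O(n\delta)$ in absolute value. Taylor's formula now gives $e(S_c,c')=O(n\delta^2+n\delta R+nR^2)$.
\end{proof}

The idea of the count is as follows. A group of nodes that moves as a unit among the sets $S_c$, $c\in X$, must have its own best center near $X$. If we pass to a part of $X$ that is far from all these centers, every group that is still in use must have merged with another. This can happen only $O(\log n)$ times.

For nonempty $X\subseteq X_0$, call two nodes \emph{equivalent} if no set $S_c$ with $c\in X$ separates them. Suppose coordinate $1$ is free. Take each equivalence class contained in $\bigcup_{c\in X}S_c$, and retain only its nodes that are curved on $I_1$. The nonempty sets so obtained are the \emph{$1$-atoms} of $X$. If coordinate $2$ is free, define the $2$-atoms in the same way from the sets $\bar S_c$ and the interval $I_2$.

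Let $N_j(X)$ be the number of $j$-atoms. The seed lies in one of them, so $1\le N_j(X)\le n$. If $X'\subseteq X$, every $j$-atom of $X'$ is a union of $j$-atoms of $X$.

Let $\Sigma$ be the set of all sums of at most $n$ slopes of affine pieces of $\rho$, with repetition, including the empty sum. The slopes are fixed rationals, so $|\Sigma|=O(n)$. For a $j$-atom $A$ and $\sigma\in\Sigma$, the function $g_A(x)+\sigma x$ has a unique minimizer on $I_j$. These $O(n)$ minimizers are the \emph{marks} of $A$. They depend on $A$ and $I_j$, and not otherwise on $X$.

We use the following elementary fact. If $g''\ge\kappa$ on an interval and $x^*$ minimizes $g$ on it, then for every $x$ in the interval,
\begin{equation}\label{eq:strong}
\kappa|x-x^*|\le|g'(x)|.
\end{equation}

\begin{lem}\label{lem:marks}
Let $X\subseteq X_0$ have diameter $R\ge\delta$, attained in coordinate $j$. Let $J\subseteq I_j$ be the corresponding side of its bounding rectangle. Then every $j$-atom of $X$ has a mark within distance $O(n^2R)$ of $J$.
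\end{lem}

\begin{proof}
By symmetry let $j=1$. Let $A$ be a $1$-atom, $\hat A$ its equivalence class, and $v\in A$. With $c$ ranging over $X$, put
\[
T=\bigcap_{c:\,v\in S_c}S_c,\qquad T'=T\cap\bigcup_{c:\,v\notin S_c}S_c .
\]
Then $\hat A=T\setminus T'$. An intersection or union of subsets of $V$ is already attained by at most $n$ of them. So by \eqref{eq:subadd} and Lemma~\ref{lem:excess}, the excess of $T$ lies between $0$ and $O(n^2R^2)$ on the whole bounding rectangle. The same holds for $T'$, unless $v$ is in every $S_c$, in which case $T'=\emptyset$.

Now vary the first center over $J$ and keep the second fixed. Both $g_T$ and $g_{T'}$ vary by $O(n^2R^2)$, and hence so does $g_{\hat A}=g_T-g_{T'}$. Since $J$ has length $R$, the mean value theorem gives $x\in J$ with $|g'_{\hat A}(x)|=O(n^2R)$.

On $I_1$, the function $g_{\hat A}$ is $g_A$ plus an affine function with slope in $\Sigma$. Its minimizer is thus a mark of $A$, and \eqref{eq:strong} completes the proof.
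\end{proof}

We now build a tree of subsets of $X_0$, with root $X_0$, assumed nonempty. Let $\Gamma=\Gamma_0n^2$, where $\Gamma_0$ is a sufficiently large constant depending only on $\rho$.

A set of diameter at most $\delta$ is a leaf. It has at most four points, because distinct values of a free coordinate differ by more than $\delta/2$.

For any other set $X$ and each free $j$, let $M_j(X)$ consist of the marks of all $j$-atoms of $X$, the two endpoints of $I_j$, and the minimizer of $g_V$ on $I_j$. The last three points are needed only in Section~\ref{sec:smooth}. We have $|M_j(X)|=O(n^2)$. Halve $I_j$ recursively, stopping at a part $J$ as soon as
\begin{equation}\label{eq:whitney}
|J|\le\delta\qquad\text{or}\qquad \operatorname{dist}(J,M_j(X))>\Gamma|J|.
\end{equation}
At each depth at most $(2\Gamma+3)|M_j(X)|$ parts violate \eqref{eq:whitney}, and the depth is at most $i$. So $I_j$ is cut into $L^{O(1)}$ parts. The children of $X$ are obtained by grouping its points according to the parts containing their free coordinates, with ties broken arbitrarily. There are $L^{O(1)}$ children.

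\begin{lem}\label{lem:halve}
If a child $X'$ of $X$ has diameter $R>\delta$, attained in coordinate $j$, then $N_j(X')\le N_j(X)/2$.
\end{lem}

\begin{proof}
The part $J$ containing the $j$th coordinates of $X'$ has length at least $R>\delta$. By \eqref{eq:whitney}, its distance from $M_j(X)$ exceeds $\Gamma R$. By Lemma~\ref{lem:marks}, every $j$-atom of $X'$ has a mark within $\Gamma R$ of $J$. So no $j$-atom of $X'$ is a $j$-atom of $X$, and each is a union of at least two of them.
\end{proof}

\begin{thm}\label{thm:qp}
For a pinched loss, Algorithm~\ref{alg} solves {\sf min dispersion cut} in time $L^{O(\log n)}$. For a piecewise linear loss it takes time $L^{O(1)}$.
\end{thm}

\begin{proof}
The numbers $N_j$ lie in $[1,n]$ and never increase down the tree. By Lemma~\ref{lem:halve}, one of them is at least halved in each step to a set that is not a leaf. So the tree has depth at most $2\log_2n+1$, and $|X_0|=L^{O(\log n)}$. For a piecewise linear loss no node is curved, so no coordinate is free and $|X_0|\le1$.
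\end{proof}

\section{Min dispersion cut with a pinched loss and no kink}\label{sec:smooth}

Suppose now that $\rho$ is pinched and differentiable, so that $\rho'$ is $K$-Lipschitz on the whole line. In this case the atoms merge all at once.

\begin{lem}\label{lem:one}
If a child $X'$ of $X$ has diameter $R>\delta$, attained in coordinate $j$, then $N_j(X')=1$.
\end{lem}

\begin{proof}
Let $c,c'\in X'$, and put $T=S_c\cup S_{c'}$ and $T'=S_c\cap S_{c'}$. It suffices to show that no node of $T\setminus T'$ is curved on $I_j$. As in Lemma~\ref{lem:halve}, the distance of $c_j$ from $M_j(X)$ exceeds $\Gamma R$. The constants below do not depend on $\Gamma_0$.

Shift both centers together, and let $\phi(\tau)=e(T,(c_1+\tau,c_2+\tau))$. This function is nonnegative on $\mathbb R$ and has a $Kn$-Lipschitz derivative, so $\phi'(0)^2\le2Kn\,\phi(0)$. By \eqref{eq:subadd} and Lemma~\ref{lem:excess}, $\phi(0)=O(nR^2)$. Therefore
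\begin{equation}\label{eq:shift}
|g_T'(c_1)+g'_{\bar T}(c_2)|=O(nR).
\end{equation}
The same holds for $T'$. Subtracting the two gives
\[
\Bigl|\sum_{v\in T\setminus T'}\bigl(g_v'(c_1)-g_v'(c_2)\bigr)\Bigr|=O(nR).
\]
By convexity, every nonzero term has the sign of $c_1-c_2$. So each term is $O(nR)$ in absolute value.

Suppose $v\in T\setminus T'$ is curved on $I_j$. The endpoints of $I_j$ are farther than $\Gamma R$ from $c_j$, so
\[
|g_v'(c_1)-g_v'(c_2)|\ge\kappa\min\{|c_1-c_2|,\ \Gamma R\}.
\]
For large $\Gamma_0$ this forces $|c_1-c_2|=O(nR)$. Then \eqref{eq:shift} and the Lipschitz bound give $|g_V'(c_j)|=O(n^2R)$. By \eqref{eq:strong}, the minimizer of $g_V$ on $I_j$ is within $O(n^2R)$ of $c_j$. That point belongs to $M_j(X)$, which is a contradiction for large $\Gamma_0$.
\end{proof}

\begin{thm}\label{thm:poly}
For a pinched loss with no kink, Algorithm~\ref{alg} solves {\sf min dispersion cut} in time $L^{O(1)}$.
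\end{thm}

\begin{proof}
By Lemmas~\ref{lem:halve} and~\ref{lem:one}, in each step to a set that is not a leaf, some $N_j$ drops from at least $2$ to $1$. On a path from the root this happens at most once for each coordinate. So the tree has depth at most $3$, and $|X_0|=L^{O(1)}$.
\end{proof}

\noindent{\bf Comment:} The only properties of the cut used above are that it is submodular on $s,t$-sets and that its values are rationals computable in polynomial time. With submodular function minimization \cite{GLS} in place of minimum cuts, Theorems~\ref{thm:qp} and~\ref{thm:poly} hold for any such function. One example is the range cut objective $range(S)+range(\bar S)+C(S,\bar S)$.

\section{The min mass cut problem}\label{sec:mass}

Both lower bounds pass through an auxiliary problem with a single center. A \emph{system} on a set $U$ of binary variables $z_v$ is a function
\[
H(z,c)=m(z)c^2-2a(z)c+f(z),\qquad z\in\{0,1\}^U,\ c\in\mathbb R,
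\]
with rational coefficients, where
\[
m(z)=m_0+\sum_{v\in U}m_vz_v,\qquad a(z)=a_0+\sum_{v\in U}a_vz_v .
\]
The \emph{masses} $m_0$ and $m_v$ are positive. The function $f$ is a multilinear polynomial of degree at most two in which every product $z_uz_v$ has a nonpositive coefficient. We write $\mu=\sum_{v\in U}m_v$ and $h(z)=\min_cH(z,c)$. The {\sf min mass cut} problem is to minimize $h$.

A function such as $f$ can only encourage variables to agree. We use the center to make some of them disagree. A system \emph{encodes $\nu$ bits with gap} $\gamma\in(0,1]$ if it has distinguished variables $y_i,\bar y_i$, for $1\le i\le\nu$, such that:
\begin{enumerate}
\item for every state $z$, either $h(z)=0$ or $h(z)\ge\gamma$;
\item if $h(z)=0$, then $\bar y_i=1-y_i$ for all $i$;
\item every $y\in\{0,1\}^\nu$ occurs in some state with $h(z)=0$.
\end{enumerate}
The system $m_0c^2$, with no variables, encodes $0$ bits with gap $1$.

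The next lemma adds $b$ bits. It shrinks the given system and lets the new bits select one of $2^b$ translates of it. Put $\theta_i=5^i$ for $1\le i\le b$, and $\Theta=\sum_i\theta_i$.

\begin{lem}\label{lem:step}
Let $H$ encode $\nu$ bits with gap $\gamma$, and suppose that
\begin{equation}\label{eq:anchor}
m_0\ge9(2b|U|+1)(b+\mu)\Theta^2 .
\end{equation}
Let $A$ be the sum of the absolute values of the coefficients of $a$ and $f$, and let $1/\eps=\lceil3\Theta(A+1)\rceil$. Then one can construct a system $H'$ on $(2b+1)|U|+2b$ variables that encodes $\nu+b$ bits with gap $\eps^2\gamma$. Its constant mass is $m_0-b$, and each of its other masses is $1$ or $m_v/(b+1)$ for some $v\in U$.
\end{lem}

\begin{proof}
Keep the variables $z_v$. Add new variables $y_i,\bar y_i$ for $1\le i\le b$, and $u_{vi},\bar u_{vi}$ for $v\in U$ and $1\le i\le b$. In this proof $y_i$ and $\bar y_i$ always denote the new variables. Call a state \emph{consistent} if $\bar y_i=1-y_i$ for all $i$. Call it \emph{proper} if in addition $u_{vi}=z_vy_i$ and $\bar u_{vi}=z_v\bar y_i$ for all $v,i$.

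\smallskip\noindent\emph{The selector.}
Let $y_i'=1-\bar y_i$, $Y=\sum_i\theta_iy_i$ and $Y'=\sum_i\theta_iy_i'$. Define
\[
Q=(c-Y)(c-Y')+\tfrac12\sum_i\theta_i^2(y_i+y_i'-2y_iy_i').
\]
The products $y_iy_i'$ cancel. The remaining products of binary variables are $-\theta_i\theta_jy_i\bar y_j$ for $i\ne j$. Completing the square gives
\[
Q=\Bigl(c-\frac{Y+Y'}2\Bigr)^2+Q_0,\qquad
Q_0=\frac12\sum_{i:\,y_i\ne y_i'}\theta_i^2-\frac{(Y-Y')^2}4 .
\]
In a consistent state $Q=(c-Y)^2$. Otherwise let $j$ be the largest index with $y_j\ne y_j'$. Then $|Y-Y'|\le\frac54\theta_j$, so $Q_0\ge(\frac12-\frac{25}{64})\theta_j^2\ge1$.

\smallskip\noindent\emph{The products.}
Let $\pi(u,z,y,\bar y)=3u+z-2uz-2uy-z\bar y$. On binary arguments $\pi\ge-1$. It equals $|u-z|$ when $(y,\bar y)=(1,0)$, and $u(3-2z)$ when $(y,\bar y)=(0,1)$. Put
\[
\Pi=\sum_{v,i}\bigl(\pi(u_{vi},z_v,y_i,\bar y_i)+\pi(\bar u_{vi},z_v,\bar y_i,y_i)\bigr).
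\]
Then $\Pi=0$ in a proper state, $\Pi\ge1$ in any other consistent state, and $\Pi\ge-2b|U|$ always.

\smallskip\noindent\emph{The new system.}
Let $p=b+\mu$ and $H'=m_0Q+9p\Theta^2\,\Pi+H_1+H_2$, where
\begin{align*}
H_1&=c^2\Bigl[\sum_i(y_i+\bar y_i-1)+\sum_v\frac{m_v}{b+1}\Bigl(z_v+\sum_i(u_{vi}+\bar u_{vi})\Bigr)\Bigr]
+(Y'-2c)\sum_{v,i}m_v\theta_iu_{vi},\\
H_2&=-2\eps\,a(z)c+2\eps\Bigl(a_0Y+\sum_{v,i}a_v\theta_iu_{vi}\Bigr)+\eps^2f(z).
\end{align*}
In $H'$ the coefficients of $c^2$ and $c$ are affine in the variables, and the masses are as stated. In the term free of $c$, every product of two variables has a nonpositive coefficient. So $H'$ is a system.

In a proper state $Y'=Y$, $\sum_i\theta_iu_{vi}=z_vY$ and $\sum_i(u_{vi}+\bar u_{vi})=bz_v$. Hence
\[
H'=m(z)(c-Y)^2-2\eps\,a(z)(c-Y)+\eps^2f(z)=\eps^2H\bigl(z,(c-Y)/\eps\bigr),
\]
and the minimum over $c$ is $\eps^2h(z)$. Every choice of $z$ and $y$ extends to a proper state. It remains to show that $H'\ge1$ in all other states.

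Let $\tau=|c-(Y+Y')/2|$, so that $|c|\le\tau+\Theta$. In every state $H_1\ge-bc^2-2\mu\Theta|c|$, and the choice of $\eps$ gives $H_2\ge-|c|-1$. Thus
\[
H_1+H_2\ge-p(|c|+\Theta)^2\ge-2p\tau^2-8p\Theta^2 .
\]
Since $m_0\ge2p$, it follows that
\[
H'\ge m_0Q_0+9p\Theta^2\,\Pi-8p\Theta^2 .
\]
In a consistent state that is not proper, $Q_0=0$ and $\Pi\ge1$, so $H'\ge p\Theta^2\ge1$. In a state that is not consistent, $Q_0\ge1$ and $\Pi\ge-2b|U|$, so \eqref{eq:anchor} gives the same bound.
\end{proof}

\begin{prop}\label{prop:system}
Let a graph on $\nu$ nodes and positive integers $b,r$ with $br\ge\nu$ be given. In time polynomial in $(2b+1)^r$ one can construct a system and a rational $\omega\in(0,1)$ with the following properties.
\begin{enumerate}
\item The masses are integers, $m_0\ge2\mu$, and $m_0+\mu=2^{O(b+r\log(b+1))}$.
\item The independence number of the graph can be read from any state $z$ with $h(z)\le\min h+\omega$.
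\end{enumerate}
\end{prop}

\begin{proof}
Let $N=(2b+1)^r$. Start with the system $10N^2\Theta^2c^2$ and apply Lemma~\ref{lem:step} $r$ times. After $l$ steps there are $(2b+1)^l-1$ variables, each of mass at most $1$, and $m_0\ge10N^2\Theta^2-br\ge9N^2\Theta^2$. For $l<r$, both $2b|U|+1$ and $b+\mu$ are at most $N$, so \eqref{eq:anchor} holds.

The coefficients of $H_2$ are at most $1$ in absolute value. So at every step all coefficients, and also $1/\eps$, are bounded by a fixed polynomial in $N\Theta$. A common denominator grows by a factor of at most $2(b+1)/\eps^2$ per step. Hence all numbers, including the final gap $\gamma$, have $O(r\log(N\Theta))$ bits, which is polynomial in $N$.

Identify the nodes of the graph with $\nu$ of the encoded bits. Add $\gamma\varphi/(2\nu)$ to $f$, where
\[
\varphi=-\sum_{i=1}^\nu y_i+2\sum_{\text{edges }[i,j]}y_i(1-\bar y_j).
\]
The result is again a system. Since $\varphi\ge-\nu$, a state that had $h\ge\gamma$ now has value at least $\gamma/2$. On the states that had $h=0$, we have $\varphi=-\sum_iy_i+2\sum_{[i,j]}y_iy_j$. This is an integer, and its minimum is minus the independence number. So $\omega=\gamma/(4\nu)$ has the second property. Finally, multiply the system by $(b+1)^r$ to make the masses integers.
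\end{proof}

\section{Min dispersion cut with a kink or an unpinched loss}\label{sec:hard}

We now realize a system as a dispersion cut. The masses are supplied by the curvature of the loss. We also need one node that holds the second center in place, and it is supplied by a kink or by a much larger curvature.

\begin{lem}\label{lem:realize}
Let a system with $m_0\ge2\mu$ and a rational $\omega\in(0,1)$ be given. In each of the following cases one can construct an instance of {\sf min dispersion cut} in which every optimal solution yields a state $z$ with $h(z)\le\min h+\omega$.
\begin{enumerate}
\item[(a)] The loss is not pinched. The time is polynomial in the length of the data.
\item[(b)] The loss has a kink and is not piecewise linear, and the masses are integers. The time is polynomial in the length of the data and in $m_0+\mu$.
\end{enumerate}
\end{lem}

\begin{proof}
Part 1) We first build an ideal instance on $U\cup\{s,t\}$. Let $m_s=m_0$, $x_s=a_0/m_0$, and $x_v=a_v/m_v$ for $v\in U$. Let $S(z)=\{s\}\cup\{v:z_v=1\}$. Then
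\begin{equation}\label{eq:squares}
H(z,c)=\sum_{v\in S(z)}m_v(c-x_v)^2+\tilde f(z),
\end{equation}
where $\tilde f-f$ is affine.

Using $-2z_uz_v=|z_u-z_v|-z_u-z_v$, represent each product in $\tilde f$ by an edge. Represent each remaining linear term by an edge to $t$ if its coefficient is positive, and to $s$ otherwise. This gives a graph $G_0$ with nonnegative weights in which the cut of $S(z)$ is $\tilde f(z)+f_0$, for a constant $f_0$.

Choose a large number $x_t$, and add $m_v(x_t-x_v)^2$ to the weight of $[v,t]$ for each $v\in U$. Define the ideal dispersion by
\[
D_0(T)=\begin{cases}\min_c\sum_{v\in T}m_v(c-x_v)^2&\text{if }t\notin T,\\[2pt]
\sum_{v\in T\setminus\{t\}}m_v(x_t-x_v)^2&\text{if }t\in T.\end{cases}
\]
By \eqref{eq:squares}, the ideal cost of the bipartition given by $S(z)$, including its cut, is
\[
h(z)+f_0+\sum_{v\in U}m_v(x_t-x_v)^2 .
\]
A bipartition that keeps $s$ and $t$ together costs at least $m_0(x_t-x_s)^2$. Since $m_0\ge2\mu$, we can choose $x_t$ of polynomial length so that this exceeds the cost of $S(0)$ by at least $1$. Every bipartition within $\omega$ of the ideal optimum then separates $s$ from $t$, and gives a state as required.

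\smallskip
Part 2) We approximate the ideal instance. Because $\rho$ is even, a pair of nodes with values $x-M$ and $x+M$ has total loss $2\rho(M)+\psi_M(c-x)$ at center $c$, where
\[
\psi_M(\tau)=\rho(M+\tau)+\rho(M-\tau)-2\rho(M).
\]
The function $\psi_M$ is convex and even, and $\psi_M(0)=0$. If $M$ is inside a piece, then $\psi_M(\tau)=\rho''(M)\tau^2+O_M(\tau^4)$ as long as $M\pm\tau$ stay in that piece. If $M$ is a kink at which $\rho'$ jumps by $\beta>0$, convexity gives $\psi_M(\tau)\ge\beta|\tau|$.

Let $\lambda,\eta>0$ be scale factors, chosen below. Replace each ideal node $v$ by a \emph{block} of pairs with values $\eta x_v\pm M_v$. Multiply the weight of each ideal edge by $\lambda\eta^2$, and attach it to one node of each of its two blocks. Join the nodes of each block by a path whose edges weigh more than the cost of one fixed bipartition that splits no block. Then no optimal solution splits a block.

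Let $\ell_v(c)$ be the sum of $\psi_{M_v}(\eta(c-x_v))/(\lambda\eta^2)$ over the pairs in the block of $v$. It is convex and has minimum $0$ at $x_v$. So only rescaled centers $c$ in the interval $\Omega$ spanned by all the $x_v$ need be considered. Put
\[
W=\sum_{v\ne t}m_v|x_t-x_v|,\qquad m_t=4W^2/\omega .
\]
We will ensure that, on $\Omega$,
\begin{equation}\label{eq:approx}
|\ell_v(c)-m_v(c-x_v)^2|\le\frac{\omega}{4(|U|+1)}\quad(v\ne t),\qquad
\ell_t(c)\ge m_t(c-x_t)^2 .
\end{equation}

Assume \eqref{eq:approx}. On the side containing $t$, moving the center a distance $\tau$ from $x_t$ saves at most $2W\tau$ in the quadratic terms of the other nodes, and costs at least $m_t\tau^2$. The net gain is at most $W^2/m_t=\omega/4$. Now take any bipartition that splits no block, subtract the constants $2\rho(M_v)$ of all pairs from its cost, and divide by $\lambda\eta^2$. The result is within $\omega/2$ of its ideal cost. Hence an optimal solution is within $\omega$ of the ideal optimum. It remains to achieve \eqref{eq:approx}.

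In case (a), there is a piece in whose interior $\rho''$ takes all sufficiently small positive values, or all sufficiently large values. Choose $\lambda$ so that these values include $2\lambda m_t$ and every $\lambda m_v$ with $v\ne t$. Use one pair per block. Let $M_v$ be a close rational approximation to a solution of $\rho''(M)=\lambda m_v$ inside that piece, with $2\lambda m_t$ as the target for $t$. Then take $\eta$ so small that all arguments stay in the piece and the higher order terms are negligible. The equations have fixed degree, so the sizes of their roots and the inverse distances of those roots from the breakpoints are at most exponential. Thus polynomially many bits suffice for $\lambda$, $M_v$ and $\eta$, and they can be computed in polynomial time.

In case (b), fix a rational $M$ inside a piece with $\rho''(M)>0$, and let $\lambda=\rho''(M)$. For $v\ne t$ use $m_v$ pairs with $M_v=M$. For $t$ use one pair with $M_t$ at the kink. The errors in the first part of \eqref{eq:approx} are of order $\eta^2$, and $\ell_t(c)\ge\beta|c-x_t|/(\lambda\eta)$. So a small $\eta$ of polynomial length gives \eqref{eq:approx}.
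\end{proof}

\begin{thm}\label{thm:hard}
If the loss is not pinched, {\sf min dispersion cut} is NP-hard. If the loss has a kink and is not piecewise linear, then under ETH the problem is not solvable in time $L^{o(\log L/\log\log L)}$.
\end{thm}

\begin{proof}
Take a graph on $\nu$ nodes. For the first statement, apply Proposition~\ref{prop:system} with $b=\nu$ and $r=1$, and then Lemma~\ref{lem:realize}(a). This is a polynomial reduction from computing the independence number.

For the second statement, take $b=\lceil\sqrt{\nu\log\nu}\,\rceil$ and $r=\lceil\nu/b\rceil$, and use Lemma~\ref{lem:realize}(b). Both $(2b+1)^r$ and the total mass are $2^{O(\sqrt{\nu\log\nu})}$. So are the construction time and the length $L$ of the instance. Hence $\log^2L/\log\log L=O(\nu)$, and an algorithm with the stated running time would compute the independence number in time $2^{o(\nu)}$.
\end{proof}

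Theorems~\ref{thm:qp}, \ref{thm:poly} and~\ref{thm:hard} together prove Theorem~\ref{thm:main}. The same proofs cover two familiar cases outside its hypotheses.

\begin{cor}\label{cor:p}
For a fixed rational $p\ge1$, {\sf min dispersion cut} with $\rho(x)=|x|^p$ is polynomial if $p\in\{1,2\}$, and NP-hard otherwise.
\end{cor}

\begin{proof}
The cases $p=1,2$ are in Theorem~\ref{thm:main}(i). For any other $p$, the function $\rho''(M)=p(p-1)M^{p-2}$ takes every positive value on $M>0$, and its inverse can be approximated in polynomial time. Moreover $\psi_M(\tau)=\rho''(M)\tau^2+O(M^{p-4}\tau^4)$ for $|\tau|\le M/2$. Together with evenness and convexity, this is all that the proof of Lemma~\ref{lem:realize}(a) uses.
\end{proof}

\begin{prop}\label{prop:trunc}
Both conclusions of Theorem~\ref{thm:main}(ii) hold for $\rho(x)=\min\{x^2,1\}$.
\end{prop}

\begin{proof}
Section~\ref{sec:pinched} uses convexity only within the pieces, along with continuity and the fact that $\rho$ is nondecreasing in $|x|$. So the upper bound holds.

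For the lower bound, take a system from Proposition~\ref{prop:system} and the graph $G_0$ from the proof of Lemma~\ref{lem:realize}, with its weights multiplied by $\eta^2$. Replace each $v\ne t$ by a block of $m_v$ nodes of value $\eta x_v$, where $\eta$ is so small that $|\eta x_v|\le1/2$. Replace $t$ by a block of $m_0$ nodes of value $3$. Tie the blocks together internally as before, and add $m_v$ to the weight of $[v,t]$ for each $v\in U$.

No center is within distance $1$ of both $3$ and $[-1/2,1/2]$. So a cluster containing the blocks of $s$ and $t$ costs at least $m_0\ge2\mu$. A cluster containing $t$ but not $s$ has optimal center $3$, and pays $1$ for each node outside the block of $t$. Therefore the bipartition given by $S(z)$ costs exactly $\mu+\eta^2(h(z)+f_0)$. For a small $\eta$ of polynomial length, every optimal solution thus minimizes $h$. The rest is as in Theorem~\ref{thm:hard}.
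\end{proof}

\section{Dispersion cuts in $k$-partitions}\label{sec:k}

The {\sf min $k$-dispersion cut} problem is to partition $V$ into nonempty sets $S_1,\ldots,S_k$ minimizing $\sum_iD(S_i)+\sum_{i<j}C(S_i,S_j)$. For $k\ge3$ the distinctions between losses disappear, by a routine reduction.

\begin{prop}
For every fixed $k\ge3$ and every nonconstant loss, {\sf min $k$-dispersion cut} is NP-hard.
\end{prop}

\begin{proof}
We reduce from multiway cut with $k$ terminals and unit weights, which is NP-hard \cite{DJPSY}. Let the graph have $n$ nodes and $m$ edges. Subtracting a constant, assume $\rho(0)=0$, and fix a positive integer $P$ with $\rho(P/2)>0$. Give every node the value $P$, and every edge the weight $W=n\rho(kP)+1$. Choose $N=O(nm+n)$ with $N\rho(P/2)\ge W(m+1)$. Attach $N$ new nodes of value $iP$ to the $i$th terminal, each by an edge of weight $W(m+1)$.

A partition that cuts no new edge and separates the terminals has total dispersion in $[0,W)$, and so costs less than $W(m+1)$. Any other partition cuts a new edge, or has $N$ nodes at distance at least $P/2$ from their center. It costs at least $W(m+1)$. Hence an optimal partition is a minimum multiway cut.
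\end{proof}

\section{Conclusions}\label{sec:conc}

We have determined which even convex piecewise polynomial losses can replace the range in {\sf min range cut} and leave the problem polynomial. Under ETH they are exactly the piecewise linear losses and the differentiable pinched losses. This class is not closed under addition: the losses $|x|$ and $x^2$ belong to it, and their sum gives a problem of intermediate complexity. One branch and bound algorithm gives all of the upper bounds, and one recursive construction gives both lower bounds.

A factor of $\log\log L$ remains between the exponents in Theorem~\ref{thm:main}(ii). We also do not know whether the lower bounds hold on planar graphs, or what the classification is for losses that are not even or not convex.

\end{document}
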